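# On White's Condition and the Eigenvalues of the Stationary Policies

Claude

*Autonomous unpublished manuscript*

ABSTRACT

In a dynamic programming model with N states and finitely many actions, let λ be the largest modulus of a subdominant eigenvalue of a randomized stationary policy. We prove that products of transition matrices along arbitrary sequences of policies forget the initial state at an asymptotic rate of at most CλN/log N, where C is an absolute constant. The same bound holds for the convergence rate of value iteration whenever it converges. The order N/log N is best possible, even for value iteration with only two binary decisions. If λ is taken over pure policies only, the best factor for products lies between constant multiples of N and N log N. Dependence on N is unavoidable: for every ε > 0 there is a model with λ ≤ ε in which value iteration has rate at least 1−ε. White's condition itself holds when λ < 1/(2N−1) and can fail when λ = 1/(N−1).

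KEY WORDS & PHRASES: Dynamic programming, White's condition, value iteration, subdominant eigenvalue, joint spectral radius.

## 1. INTRODUCTION

We study a Markov decision model with N ≥ 2 states, finite action sets A(i), rewards r(i,a) and transition probabilities q(j|i,a). Write F for the class of pure stationary policies and P(π) for the transition matrix of a pure or randomized stationary policy π. Let $v_n$ be the vector of optimal undiscounted n-stage rewards, and let $\operatorname{sp}(x)=\max_i x_i-\min_i x_i$.

WHITE'S CONDITION: For some ν ≥ 1, the products $P(f_1)\cdots P(f_\nu)$ with $f_1,\dots,f_\nu\in F$ have a common strictly positive column.

WHITE [13] deduced from this condition the existence of

$$h(i)=\lim_{n\to\infty}\{v_n(i)-v_n(i_0)\}. \tag{1}$$

ANTHONISSE and TIJMS [1] examined whether it can be recognized from the stationary policies alone. They proved that it holds if every P(f) has a single recurrent class and some state, recurrent for every f, returns to itself in one step with positive probability under each action. Their three-state example shows that aperiodicity cannot replace the last requirement.

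We take up the quantitative question behind that example. If every stationary policy forgets the initial state quickly, how slow can a sequence of policies be, and how slow can the convergence in (1) be?

Remove one copy of 1 from the spectrum of P(π), and call the remaining eigenvalues *subdominant*. Let λ be their largest modulus over all randomized stationary policies, and $\lambda_F$ their largest modulus over F. Thus $\lambda_F<1$ says that every P(f) has a single recurrent class and that this class is aperiodic. Put

$$\rho=\lim_{n\to\infty}\Big(\max_{f_1,\dots,f_n\in F}\ \max_{\operatorname{sp}(x)\le1}\operatorname{sp}\big(P(f_1)\cdots P(f_n)x\big)\Big)^{1/n},$$

so that $\lambda_F\le\lambda\le\rho\le1$. When the limit (1) exists, put

$$\gamma=\limsup_{n\to\infty}\ \operatorname{sp}(v_n-h)^{1/n}.$$

SCHWEITZER and FEDERGRUEN [12] showed that value iteration converges geometrically whenever it converges. If the maximizing policy in the limit is unique, the iteration is eventually linear and γ ≤ λ; see MORTON and WECKER [7]. For the role of joint spectral radii such as ρ, see LEE [6] and OFIR and MORSE [8].

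Our main result is

$$\gamma\le\rho\le C\,\frac{N}{\log N}\,\lambda,\qquad\qquad \rho\le C\,(N\log N)\,\lambda_F. \tag{2}$$

Here and below, C and c are positive absolute constants. The first bound has the exact order for both ρ and γ, and the second is within a factor of order log N of the truth. The bounds are informative only when the eigenvalues are small in terms of N, and we show that such a restriction is necessary. We also locate, within a factor of two, the eigenvalue bound that forces White's condition.

The bounds follow from an inequality for families of real matrices whose rows are chosen independently. For *nonnegative* families of this kind, the joint spectral radius equals the largest spectral radius of a member (BLONDEL and NESTEROV [3]). For stochastic matrices this concerns only the eigenvalue 1. RUMP [11] obtained a factor of order N for the family generated by changing the signs of the rows of one matrix. The general bounds of BOCHI [4] use the spectra of products. Without independence of the rows, nothing like (2) holds for real matrices: all linear combinations of $E_{12}+E_{23}$ and $E_{21}-E_{32}$ are nilpotent, but the product of these two matrices has eigenvalue 1.

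## 2. RESULTS

Let $R_1,\dots,R_N$ be finite nonempty sets of row vectors in $\mathbb R^N$. The *product family* $\mathcal A$ consists of all matrices whose ith row belongs to $R_i$ for each i. Its joint spectral radius is

$$\operatorname{jsr}\mathcal A=\lim_{n\to\infty}\ \max_{A_1,\dots,A_n\in\mathcal A}\|A_1\cdots A_n\|^{1/n}.$$

We write spr for the spectral radius and |M| for the entrywise modulus of M. Inequalities between vectors or matrices are entrywise.

**THEOREM 1.** *Every product family of N × N matrices, N ≥ 2, satisfies*

(a) $\displaystyle \operatorname{jsr}\mathcal A\le C\frac N{\log N}\max_{A\in\operatorname{conv}\mathcal A}\operatorname{spr}A$,

(b) $\displaystyle \operatorname{jsr}\mathcal A\le C\,N\log N\,\max_{A\in\mathcal A}\operatorname{spr}A$.

*Consequently (2) holds in every model, the inequality for γ applying whenever (1) exists. If ρ < 1, then (1) does exist.*

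The proof uses three lemmas. The first is a standard estimate of Bernstein type. It allows us to mix actions with complex weights.

**LEMMA 1.** *Let T be a polynomial in N variables of degree at most m, with |T| ≤ 1 on $[0,1]^N$. If L ≥ 1 and $z\in\mathbb C^N$ has all $|z_j|\le L$, then $|T(z)|\le(7L)^m$.*

PROOF. Put R = 7L. Since $R-1/R\ge4|z_j-\frac12|$, there are $u_j$ with $|u_j|\le1$ and $z_j=\frac12+\frac14(Ru_j+\bar u_j/R)$. Replace R in this expression by a complex variable ζ. Then T becomes a Laurent polynomial in ζ of degree at most m, bounded by 1 on |ζ| = 1. By the maximum principle its modulus at ζ = R is at most $R^m$. □

From now on put $G=5\sqrt{N\lceil\log N\rceil}$. The next lemma is related to the complex plank theorem of BALL [2]. The device of maximizing a product of linear forms is used for that theorem by ORTEGA-MORENO [9].

**LEMMA 2.** *Let M be a complex N × N matrix. Suppose that $\det(I-YM)\ne0$ for every complex diagonal Y with entries of modulus at most 1/β. Then $\operatorname{spr}|M|\le G\beta$.*

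PROOF. Let $\sigma=\operatorname{spr}|M|>0$, and take a corresponding nonnegative eigenvector. Restrict M to the support of this vector and conjugate by the diagonal matrix of its entries. Both operations preserve the hypothesis. We may therefore assume that M has order n ≤ N and that every row of |M| sums to σ.

Put $k=\lceil\log N\rceil$ and let $x\in\mathbb C^n$ maximize

$$\Psi(x)=\sum_i\log|(Mx)_i|-\frac1{2k}\sum_j|x_j|^{2k}.$$

The maximum exists and is finite, since no row is zero and Ψ tends to −∞ at infinity. Differentiating along the ray through x gives $\sum_j|x_j|^{2k}=n$. Hence $|x_j|\le\sqrt e$, and $\sum_j|x_j|^{2l}\le n$ for 0 ≤ l ≤ k.

Fix i and put $\eta=(Nk)^{-1/2}$. Choose y with all $|y_j|=\eta$ and $(My)_i=\sigma\eta$. Average Ψ(x+ζy) over |ζ| = 1. The average of log|a+ζb| is log max(|a|,|b|), so the first sum increases by at least $\log(\sigma\eta/|(Mx)_i|)$. The subtracted term increases by

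$$\frac1{2k}\sum_j\sum_{l=1}^k\binom kl^2|x_j|^{2k-2l}\eta^{2l}\le\frac n{2k}\big(e^{k/N}-1\big)\le1 .$$

Maximality therefore gives $|(Mx)_i|\ge\sigma\eta/e$ for every i.

The diagonal matrix Y with entries $x_i/(Mx)_i$ satisfies YMx = x. Its entries have modulus at most $e^{3/2}/(\sigma\eta)\le G/\sigma$. Hence G/σ > 1/β. □

The third lemma passes from constant choices of rows to choices that vary in time. It combines a classical use of Jensen's formula with the convexity argument of KINGMAN [5].

**LEMMA 3.** *Fix $A_0\in\mathcal A$ with $\operatorname{spr}A_0\le1$, and let $0<\delta\le s\le\frac12$, β > 0 and τ ≥ 0. For $A\in\mathcal A$ put*

$$B=A-A_0,\qquad M_A(w)=B(I-wA_0)^{-1}.$$

*Suppose that*

$$\operatorname{spr}|M_A(w)|\le\beta e^{\tau|w|}\qquad(A\in\mathcal A,\ |w|\le s) \tag{3}$$

*and*

$$4\beta\delta\,\exp\{\tau\delta\log(1+s/\delta)+2N\delta/s\}\le1. \tag{4}$$

*Then $\operatorname{jsr}\mathcal A\le1/\delta$.*

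PROOF. Define $H_A=\sum_{m\ge0}\delta^{m+1}|BA_0^m|$. We first show that

$$\operatorname{spr}H_A\le\tfrac12\qquad(A\in\mathcal A). \tag{5}$$

Let X be a positive random variable with Pr(X > x) = δ/(δ+x). Let w have modulus min(X,s) and an independent uniform argument. Direct integration gives

$$E\log\max(X,a)=\log(\delta+a)\quad(a\ge0),\qquad E|w|=\delta\log(1+s/\delta).$$

Thus, for every complex z,

$$E\log|w-z|=E\log\max(|w|,|z|)\ge\log(\delta+|z|)-\log(1+\delta/s).$$

It follows that a polynomial $Q(w)=\sum Q_mw^m=b\prod_k(w-z_k)$ of degree at most N satisfies

$$\sum_m|Q_m|\delta^m\le|b|\prod_k(\delta+|z_k|)\le(1+\delta/s)^N\exp E\log|Q(w)|.$$

Each entry of $M_A$ has the form Q/p, where $p(w)=\det(I-wA_0)$. Since p(0) = 1 and p has no zeros in |w| < 1, we have E log|p(w)| = 0. The Taylor coefficients of 1/p are dominated by those of $(1-w)^{-N}$. Therefore

$$H_A\le\delta\,e^{2N\delta/s}\,\overline M,\qquad\text{where }\ \overline M_{ij}=\exp E\log|M_A(w)_{ij}|.$$

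Put $\varphi(w)=2\beta e^{\tau|w|}$ and $d(w)=(I-|M_A(w)|/\varphi(w))^{-1}\mathbf 1$. By (3), d(w) is positive and continuous on |w| ≤ s, and $|M_A(w)|d(w)\le\varphi(w)d(w)$. With $\bar d_j=\exp E\log d_j(w)$, Hölder's inequality for geometric means gives

$$\overline M\,\bar d\le 2\beta e^{\tau E|w|}\,\bar d.$$

This and (4) prove (5).

Next, choose A so that $d=(I-\frac32H_A)^{-1}\mathbf 1$ has the largest coordinate sum. Row i of $H_A$ depends only on row i of A. If $1+\frac32(H_{A'}d)_i>d_i$ for some A′ and i, replacing row i of A by that of A′ would increase this sum. Hence

$$H_{A'}d\le\tfrac23d\qquad\text{for all }A'\in\mathcal A.$$

Finally, let $x_{t+1}=(A_0+B_t)x_t$, with $A_0+B_t\in\mathcal A$ and $\|x_0\|\le1$. Put $y_t=B_tx_t$. Then

$$x_t=A_0^tx_0+\sum_{m=0}^{t-1}A_0^my_{t-1-m}.$$

Since $\sum_m\delta^m\|A_0^m\|<\infty$, there is a constant Γ, independent of the sequence, with $\delta^t|B_tA_0^tx_0|\le\Gamma d/3$. Multiplying the last display by $B_t$ and using induction gives $\delta^t|y_t|\le\Gamma d$. The same display now shows that $\delta^tx_t$ is uniformly bounded. □

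PROOF OF THEOREM 1. By scaling, it suffices to treat the case where the maximum on the right is at most 1. Fix $A_0,A\in\mathcal A$ and use the notation of Lemma 3. Write Z = diag(z).

(a) For $z\in[0,1]^N$, the matrix $A_0+ZB$ lies in conv $\mathcal A$. Hence $|\operatorname{tr}(A_0+ZB)^m|\le N$ for all m. By Lemma 1, these traces are at most $N(7L)^m$ in modulus when all $|z_i|\le L$ and L ≥ 1. For such z we therefore have $\operatorname{spr}(A_0+ZB)\le7L$.

Let 0 < |w| ≤ 1/8, and let Y be diagonal with entries of modulus at most 1/8. Taking Z = Y/w and L = 1/(8|w|) gives $\operatorname{spr}(wA_0+YB)\le7/8$. Thus

$$\det(I-YM_A(w))=\frac{\det(I-wA_0-YB)}{\det(I-wA_0)}\ne0.$$

By Lemma 2 and continuity at 0, (3) holds with s = 1/8, β = 8G and τ = 0. For δ = c(log N)/N, the left side of (4) is

$$32c\,G\,N^{16c-1}\log N .$$

If c is small, this is at most 1 for all N ≥ 2. This proves (a).

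(b) We now control only the vertices of the cube, and we first remove the contribution of the trace. Put $K(w)=wM_A(w)$ and $\theta_i=B_{ii}$. Each $\theta_i$ is a difference of traces of two members of $\mathcal A$, so $|\theta_i|\le2N$.

Let z be the indicator vector of a set S. Expanding the logarithms of the determinants in traces gives, for |w| ≤ 1/2,

$$\det(I-ZK(w))=\frac{\det(I-w(A_0+ZB))}{\det(I-wA_0)}=\exp\Big\{-w\sum_{i\in S}\theta_i+e_S(w)\Big\},$$

with $|e_S(w)|\le2N|w|^2$. The left side is the principal minor of I−K(w) on S. Define K′ and D by

$$I-K'(w)=\operatorname{diag}(e^{w\theta_i})\,(I-K(w)),\qquad D(z,w)=\det(I-ZK'(w)).$$

At the vertices of the cube, $D=e^{e_S(w)}$. Since D is affine in each $z_i$,

$$|D(z,w)|\le e^{2N|w|^2}\qquad(z\in[0,1]^N,\ |w|\le\tfrac12). \tag{6}$$

Write $D=1+\sum_{m\ge1}D_m(z)w^m$. Because K′(0) = 0, the polynomial $D_m$ has degree at most m. Cauchy's estimate on $|w|=1/(2\sqrt N)$ bounds it by $2(2\sqrt N)^m$ on the cube.

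Suppose first that $0<|w|\le1/(56\sqrt N)$. Lemma 1 gives $|D-1|\le2\sum_{m\ge1}4^{-m}<1$ when all $|z_i|\le1/(56\sqrt N|w|)$. By Lemma 2,

$$\operatorname{spr}|K'(w)|\le56\,G\sqrt N\,|w|.$$

Suppose next that $1/(56\sqrt N)\le|w|\le\frac12$. By (6), the coefficient of $\prod_{i\in S}z_i$ in D has modulus at most $2^{|S|}e^{N|w|}$. Hence |D−1| < 1 when all $|z_i|\le e^{-N|w|}/(5N)$. Lemma 2 gives $\operatorname{spr}|K'(w)|\le5NGe^{N|w|}$. In this range, $N\le56^2e^{2N|w|}$ and $1\le56\sqrt N|w|$.

In both ranges, therefore, $\operatorname{spr}|K'(w)|\le CG\sqrt N|w|e^{3N|w|}$. Also

$$|K(w)|\le e^{2N|w|}\big(2N|w|\,I+|K'(w)|\big).$$

Thus (3) holds with s = 1/2, $\beta=CN\sqrt{\log N}$ and τ = 5N. Condition (4) then holds for δ = c/(N log N) with c small. This proves (b).

To obtain (2), subtract a fixed probability vector from every row q(·|i,a). The resulting product family acts as the matrices P(f) do modulo constant vectors. A member of its convex hull corresponds to a randomized policy π, and its eigenvalues are 0 and the subdominant eigenvalues of P(π). So (a) and (b) give the bounds on ρ.

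Lastly, $v_{n+1}-v_n$ lies between $P(f)(v_n-v_{n-1})$ and $P(f')(v_n-v_{n-1})$, where f and f′ are maximizing policies at the two stages. It therefore equals $P(\pi_n)(v_n-v_{n-1})$ for some randomized $\pi_n$. Hence $\operatorname{sp}(v_{n+1}-v_n)=O(\sigma^n)$ for every σ > ρ. If ρ < 1, summation gives (1) and γ ≤ ρ. If ρ = 1 and (1) exists, γ ≤ ρ is trivial. □

For White's condition itself, the theorem of [1] leads to a sufficient condition on the eigenvalues alone.

**THEOREM 2.** *If $\lambda_F<1/(2N-1)$, then White's condition holds. For every N ≥ 2 it fails in some model with λ = 1/(N−1).*

PROOF. Put $p_i=\min_aq(i|i,a)$. The trace of a policy attaining these minima gives

$$\sum_ip_i\ge1-(N-1)\lambda_F>N\lambda_F.$$

So $p_j>\lambda_F$ for some j. Every P(f) has a single recurrent class, because its eigenvalue 1 is simple. If j were transient under f, the transient block would have an eigenvalue in $[p_j,1)$. This eigenvalue would be subdominant, which is impossible. Thus j is recurrent under every policy and $p_j>0$. The result of [1] quoted in Section 1 now applies.

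For the second assertion, let action $a\in\{1,\dots,N\}$ lead from any state to a uniformly chosen state other than a. Any state can be avoided, so White's condition fails. Here $P(\pi)=(J-\Pi)/(N-1)$, where J is the all-ones matrix and Π is an arbitrary stochastic matrix. Hence λ = 1/(N−1). □

We turn to the examples. They use the following way of turning a product family $\mathcal A$ of d × d matrices into a model with states 0,1,…,d. For 1 ≤ j ≤ d put

$$m_j=\max\Big(1,\max_{A\in\mathcal A,\ i}|A_{ij}|\Big),\qquad \kappa=\frac1{4\sum_jm_j},\qquad u_j=2\kappa m_j,\qquad u_0=\tfrac12 .$$

State 0 has one action, with transition law u. The actions in state i ≥ 1 are the rows $a\in R_i$, with

$$q(j|i,a)=u_j+\kappa a_j\quad(j\ge1),\qquad q(0|i,a)=u_0-\kappa\sum_ja_j. \tag{7}$$

All these probabilities are positive. On the differences $x_i=V(i)-V(0)$ of a vector V, the randomized policies act as the matrices κA with $A\in\operatorname{conv}\mathcal A$. Value iteration with zero rewards acts as $x\mapsto\kappa\max_AAx$, the maximum being coordinatewise.

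Let $V_t$ be the zero-reward iterates from a vector $V_0$. In any model, the rewards

$$r(i,a)=\sum_jq(j|i,a)V_0(j)-V_0(i) \tag{8}$$

give $v_t=V_t-V_0$. If $\operatorname{sp}(V_t)\to0$, they therefore give $\gamma=\limsup\operatorname{sp}(V_t)^{1/t}$.

**THEOREM 3.** *For every sufficiently large N there are N-state models with positive transition probabilities of the following two kinds.*

(a) *Two states have two actions, the others have one, and*

$$0<\lambda\le\frac1N,\qquad \gamma\ge\frac c{\log N}.$$

(b) *One state has two actions, the others have one, and $\rho\ge cN\lambda_F>0$.*

In (a), a linear filter and its inverse lie on one feedback loop, separated by the two decisions. They cancel under every stationary policy. Maximization changes the frequency of the signal between them, so that both amplify it. That time variation can exploit frequency-dependent scalings is familiar in robust control; compare POOLLA and TIKKU [10].

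PROOF. (a) Let n be large and put

$$\delta=\frac{20\log n}{n},\qquad w_j=\delta e^{2\pi\mathrm ij/5}\quad(j\bmod5),$$

$$a_1(w)=(1-w)^{-n},\qquad a_2(w)=(1-w)^n.$$

Since cos(2π/5) > 0.3 and cos(4π/5) < −0.3, we have

$$|a_k(w_{\pm k})|\ge e^{0.3n\delta}=n^6\qquad(k=1,2).$$

Let $h_k(w)=\sum_{m=0}^4c_{km}(w/\delta)^m$ be the polynomial determined by

$$w_j\,a_k(w_j)\,h_k(w_j)=\begin{cases}5/2,&j\equiv\pm k,\\0,&\text{otherwise.}\end{cases} \tag{9}$$

Its coefficients are real by conjugate symmetry. Fourier inversion gives $|c_{km}|\le1/(\delta n^6)\le n^{-5}$, so

$$|h_k(w)|\le5/n<1\qquad(|w|\le1). \tag{10}$$

Use the d = 2n+10 coordinates $\xi^k_0,\dots,\xi^k_4,z^k_1,\dots,z^k_n$, for k = 1,2. Introduce the linear forms

$$y^k_l=\sum_{m=0}^4c_{km}\xi^k_m+z^k_1+\dots+z^k_l\qquad(0\le l\le n).$$

With primes denoting new values, consider the linear maps

$$\begin{aligned}(\xi^k_0)'&=\sigma_k\,y^{3-k}_n, &\qquad (\xi^k_m)'&=\xi^k_{m-1}/\delta\quad(1\le m\le4),\\ (z^1_l)'&=y^1_l, & (z^2_l)'&=-y^2_{l-1}\quad(1\le l\le n).\end{aligned} \tag{11}$$

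The choices $\sigma_1,\sigma_2\in\{-1,1\}$ define a product family $\mathcal A$. Its convex hull corresponds to $\sigma_1,\sigma_2\in[-1,1]$.

Consider a trajectory proportional to $w^{-t}$, with 0 < |w| < 1. The last three rules of (11) are then equivalent to

$$\xi^k_m=(w/\delta)^m\xi^k_0,\qquad y^1_l=\frac{y^1_{l-1}}{1-w},\qquad y^2_l=(1-w)\,y^2_{l-1}.$$

They determine all coordinates with upper index k from $\xi^k_0$, and they give

$$y^k_n=a_k(w)\,h_k(w)\,\xi^k_0. \tag{12}$$

Suppose 1/w is an eigenvalue of a member of conv $\mathcal A$. Since $a_1a_2=1$, the first rule of (11) and (12) imply

$$\xi^k_0=\sigma_1\sigma_2\,w^2h_1(w)h_2(w)\,\xi^k_0 .$$

By (10), both $\xi^k_0$ vanish, and hence so does the eigenvector. Thus every member of conv $\mathcal A$ has spectral radius at most 1.

The map $x\mapsto\max_AAx$ is (11) with its first rule replaced by $(\xi^k_0)'=|y^{3-k}_n|$. We construct a growing orbit of this map. For integer t, expand

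$$\Big|\cos\frac{2\pi(3-k)t}5\Big|=\sum_{j\bmod5}b_{kj}\,e^{-2\pi\mathrm ijt/5}.$$

Then $b_{k,\pm k}=1/5$. Indeed, in the inversion formula the contribution of t = ±1 cancels that of t = ±2, leaving only t = 0.

Set $\xi^k_0(t)=\sum_jb_{kj}w_j^{1-t}$, and define the other coordinates by superposing the corresponding solutions of the last three rules. These coordinates are real. By (9) and (12),

$$y^k_n(t)=\delta^{-t}\cos(2\pi kt/5).$$

Consequently $\xi^k_0(t+1)=|y^{3-k}_n(t)|$, as required. The orbit is $\delta^{-t}$ times a nonzero sequence of period 5.

Now apply (7), first adding a zero row and column if necessary to make d = N−1. Eight of the $m_j$ equal 1/δ and the rest equal 1. Hence 1/(8N) ≤ κ ≤ 1/N for large N, and λ ≤ κ ≤ 1/N. With the rewards (8) belonging to our orbit,

$$\gamma=\kappa/\delta\ge c/\log N.$$

Theorem 1 then shows that λ > 0.

(b) Let d = N−1. Take the two companion matrices, differing only in their first rows, for which det(I−wA) equals 1 and $(1+w)^d$. Their spectral radii are 0 and 1. For their average this determinant is $\frac12(1+(1+w)^d)$, which vanishes at $w=e^{\pi\mathrm i/d}-1$. The average therefore has spectral radius at least d/π. The model (7) has $\lambda_F=\kappa$ and $\rho\ge\lambda\ge\kappa d/\pi$. □

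In Theorem 3(a), γ still tends to zero with λ. This leaves room for a nonlinear bound independent of N, which our last example excludes.

**THEOREM 4.** *For every ε ∈ (0,1) there is a finite model satisfying White's condition, with two actions in two states and one action elsewhere, for which λ ≤ ε and γ ≥ 1−ε.*

PROOF. Start with the model of Theorem 3(a), with N states, transition law q, baseline vector u and zero-reward orbit $V_t$. Put

$$\ell=\Big\lfloor\frac{\log N}{\log(1/\varepsilon)}\Big\rfloor,$$

where N is large enough that ℓ ≥ 2. We slow the model down by a factor ℓ. A fixed delay would create periodicity, so we use a random delay derived from a Weierstrass elementary factor:

$$g_\infty(w)=1-(1-w)\exp\sum_{m=1}^{\ell-1}\frac{w^m}m,\qquad g_\infty'(w)=w^{\ell-1}\exp\sum_{m=1}^{\ell-1}\frac{w^m}m.$$

The Taylor coefficients of $g_\infty$ vanish below degree ℓ, are positive from degree ℓ on, and sum to 1. The coefficient of $w^\ell$ is 1/ℓ. The only zero of $1-g_\infty$ is a simple zero at 1.

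Truncate this series at a large degree L and normalize it, obtaining a probability generating function $g(w)=\sum_{m=\ell}^Lg_mw^m$. Then $g_\ell\ge1/\ell$. By Hurwitz's theorem we may choose L > ℓ so that w = 1 is the only solution of g(w) = 1 in |w| ≤ 1/ε.

The new states are the pairs (j,k), where j is an old state and 0 ≤ k < L. For k ≥ 1, state (j,k) moves to (j,k−1). From (i,0), action a leads to (j,m−1) with probability

$$g_\ell\,q(j|i,a)\quad\text{if }m=\ell,\qquad\qquad g_m\,u_j\quad\text{if }\ell<m\le L.$$

All policy matrices have the same irreducible aperiodic pattern of positive entries. White's condition therefore holds.

Let 1/w be a nonzero eigenvalue of a randomized policy π in the new model. Its eigenvector has the form $w^ky(j)$, with y ≠ 0 and

$$y=\big(g(w)-g_\ell w^\ell\big)(u\cdot y)\mathbf 1+g_\ell w^\ell P(\pi)y,$$

where P(π) is the old matrix. If y is constant, then g(w) = 1, so w = 1 or |1/w| < ε. Otherwise $(g_\ell w^\ell)^{-1}$ is a subdominant eigenvalue of P(π), so $|1/w|\le N^{-1/\ell}\le\varepsilon$. The eigenvalue 1 is simple, and hence the new model has λ ≤ ε.

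Start zero-reward value iteration in the new model with the value $V_0(j)$ at each state (j,k). Let $W_t(j)$ be the value at (j,0) after t steps. Up to a constant vector, $W_{t+\ell}$ is $g_\ell$ times the image of $W_t$ under the old zero-reward iteration. Thus $\operatorname{sp}(W_{t\ell})=g_\ell^{\,t}\operatorname{sp}(V_t)$. With the rewards (8), the new model has

$$\gamma\ge\Big(\frac c{\ell\log N}\Big)^{1/\ell}.$$

The right side tends to 1 as N → ∞. □

Two questions remain open. We have not closed the logarithmic gap between Theorems 1(b) and 3(b) for pure policies. Nor do we know whether ρ can equal 1 exactly in models with arbitrarily small λ.
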